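# The Complexity of Epidemic Stability over Randomly Switched Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how hard it is to decide whether an epidemic dies out over a network whose edges switch as independent two-state Markov processes. The epidemic follows the switched $N$-intertwined model, and the input is the list of its rational rates. The known exact test for mean stability uses a matrix of exponential size. We show that no efficient exact test exists unless P = PSPACE: for rates written in binary, mean stability is PSPACE-complete and almost sure stability is PSPACE-hard. If the rates are polynomially bounded and the curing rate is at least an inverse polynomial away from the threshold, mean instability is StoqMA-complete, and hence still NP-hard. Finally, under the Small-Set Expansion Hypothesis, approximating the mean threshold within any constant factor is NP-hard, even when all edges that can appear have the same rates.

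## I. Introduction

Over a static network, the stability of the $N$-intertwined epidemic model is decided by the largest eigenvalue of the adjacency matrix [3]. Contact networks change with time, however, and this can move the threshold [4]. One of the simplest models of such change lets each edge appear and disappear independently of the others.

For this model, Ogura and Preciado [1] characterized mean stability by an eigenvalue of a matrix of size $n2^{n(n-1)/2}$, where $n$ is the number of agents. Since that matrix is too large to use, they derived sufficient conditions for almost sure stability from an $n\times n$ matrix, and extended them in [2]. Neither paper shows that giving up exactness is necessary. The large matrix has nonnegative off-diagonal entries, is built from independent two-state factors, and is described by only $O(n^2)$ numbers. It could well have admitted a reduction to polynomial size.

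This paper asks whether an efficient exact test exists, and gives the following answers.

1. For rates written in binary, mean stability is PSPACE-complete (Theorem III.1) and almost sure stability is PSPACE-hard (Theorem V.1).
2. With polynomially bounded rates and an inverse polynomial margin, mean instability is StoqMA-complete (Theorem III.2).
3. Under the Small-Set Expansion Hypothesis, the mean threshold is hard to approximate within any constant factor, even when all edges that can appear have the same rates (Theorem IV.1).

The main construction shows that an epidemic can simulate any transverse-field Ising model. Although every edge helps the disease, the edges can be given effective interactions of either sign.

Earlier lower bounds concern other systems. Tsitsiklis and Blondel [5] proved hardness and undecidability results for Lyapunov exponents, which are cited as an obstacle in the epidemic literature [4]. Their reductions use matrix products that vanish, which cannot happen here. The undecidability result [6] concerns arbitrary switching, and the completeness results of [7] concern values of Lyapunov and LQR problems for succinctly described systems. We know of no earlier complexity lower bound for the stability problems of [1].

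We borrow from several sources. Theorem III.2 rests on results of Bravyi and Hastings [8] and of Bravyi, Bessen and Terhal [9]. That exponentially precise ground energies capture PSPACE is due to Fefferman and Lin [10]; see also [11]. We prove the Ising version that we need directly. Theorem V.1 uses Savitch's midpoint recursion [12], and the idea, due to Braverman and Pasricha [13] in option pricing, that nested expectations and maxima can encode PSPACE.

Section II states the model. Section III treats mean stability, and Section IV the example of identical edges. Section V treats almost sure stability.

### A. Mathematical Preliminaries

The Euclidean and spectral norms are written $\|\cdot\|$. We put $u_+=\max(u,0)$, and $|s|=\sum_i s_i$ for $s\in\{0,1\}^m$. Constants in $O(\cdot)$ are absolute.

A *quadratic* is a multilinear polynomial on $\{0,1\}^m$ of degree at most two with rational coefficients. An *Ising matrix* is a matrix indexed by $\{0,1\}^m$ of the form
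$$\mathcal K=\operatorname{diag}(Q(s))+\sum_{i=1}^m\gamma_iX_i,$$
where $Q$ is a quadratic, the $\gamma_i\ge0$ are rational, and $X_i$ flips the $i$th bit. A quadratic or Ising matrix is *normalized* if all its coefficients have absolute value at most $1/288$.

**Lemma I.1.** *Let $H=\begin{bmatrix}M&C\\C^\top&D\end{bmatrix}$ be symmetric, with $\|C\|\le\nu$ and $D\preceq-\theta I$ for some $\theta>0$. Then*
$$\lambda_{\max}(M)\le\lambda_{\max}(H)\le\lambda_{\max}(M)_++\nu^2/\theta .$$

*Proof.* Use the Rayleigh quotient and $2\nu\|u\|\|v\|\le\nu^2\|u\|^2/\theta+\theta\|v\|^2$. ∎

## II. Epidemic Model over Networks with Independent Edges

### A. The Switched Model

A *network* on $n$ vertices assigns rational rates $p_e,q_e\ge0$, with $p_e+q_e>0$, to each unordered pair $e$ of vertices. Independently of all other pairs, $e$ appears at rate $p_e$ and disappears at rate $q_e$. Let $\omega(t)\in\{0,1\}^{\binom n2}$ be the resulting Markov process, $\Pi$ its generator, and $A(t)=A_{\omega(t)}$ the adjacency matrix. For rational infection and curing rates $\beta,\delta>0$, the model of [1] is
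$$\Sigma:\quad \dot x=(\beta A(t)-\delta I)x-\beta\operatorname{diag}(x)A(t)x,\qquad x(0)\in[0,1]^n .$$

The system is *mean stable* if there are $C,c>0$ with $E\|x(t)\|\le Ce^{-ct}\|x(0)\|$ for all $x(0)$ and $\omega(0)$. It is *almost surely stable* if $x(t)\to0$ with probability one for all $x(0)$ and $\omega(0)$. The input to each decision problem is the network together with $\beta$ and $\delta$, written in binary.

### B. The Two Thresholds

The *mean threshold* $\eta$ is the largest real part of an eigenvalue of
$$\mathcal A_\beta=\Pi^\top\otimes I_n+\beta\bigoplus_\omega A_\omega .$$
Let $\Phi(t)$ be the fundamental matrix of $\dot y=\beta A(t)y$. The *almost sure threshold* is
$$\Lambda=\lim_{t\to\infty}t^{-1}\log\|\Phi(t)\| .$$
The process $\omega$ has a single closed class, which it enters in finite time. By the subadditive ergodic theorem, the limit therefore exists almost surely and in mean, is deterministic, and does not depend on $\omega(0)$.

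The next proposition is known; see [1] for (i) and compare [14] for (ii).

**Proposition II.1.** *(i) $\Sigma$ is mean stable if and only if $\eta<\delta$. (ii) $\Sigma$ is almost surely stable if $\Lambda<\delta$, and is not if $\Lambda>\delta$.*

*Proof.* Put $\bar x(t)=e^{-\delta t}\Phi(t)x(0)$. By comparison, $0\le x\le\bar x$.

(i) The stacked vectors $E[1_{\{\omega(t)=\omega\}}\bar x(t)]$ solve the linear equation with matrix $\mathcal A_\beta-\delta I$. Since $\bar x\ge0$, the linear system is mean stable exactly when $\eta<\delta$. Its mean stability implies that of $\Sigma$. Conversely, the solution of $\Sigma$ started at $\varepsilon x(0)$, divided by $\varepsilon$, tends to $\bar x(t)$ as $\varepsilon\to0$. Fatou's lemma transfers the mean stability bound to $\bar x$.

(ii) The first claim follows from $x\le\bar x$. Suppose $\delta<\delta'<\Lambda$, and start from the all-ones vector, so that $x(t)$ stays strictly positive. On the event $x(t)\to0$ we eventually have $\dot x\ge(\beta A(t)-\delta'I)x$. This forces $x$ to be unbounded almost surely on that event, so the event has probability zero. ∎

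All our constructions use $\beta=1$. In that case define the symmetric matrix
$$\mathcal H=\sum_eT_e\otimes I_n+\bigoplus_\omega A_\omega,\qquad 
T_e=\begin{bmatrix}-p_e&\sqrt{p_eq_e}\\ \sqrt{p_eq_e}&-q_e\end{bmatrix}\preceq0, \tag{1}$$
where $T_e$ acts on the coordinate $\omega_e$. For positive rates, $\mathcal A_1$ is similar to $\mathcal H$ through the diagonal matrix $\bigotimes_e\operatorname{diag}(\sqrt{q_e},\sqrt{p_e})\otimes I_n$. By continuity of eigenvalues, $\eta=\lambda_{\max}(\mathcal H)$ for all rates.

Call a pair *$R$-fast with weight $a\in[0,1]$* if $(p_e,q_e)=(Ra,R(1-a))$. Such pairs imitate static weighted edges.

**Lemma II.2.** *Suppose that all but $m$ pairs are $R$-fast, where $R>n$. Let $B(s)$ be the weighted adjacency matrix in which the fast pairs have their weights and the other pairs have states $s\in\{0,1\}^m$. Put $\bar{\mathcal H}=\sum_{e\text{ not fast}}T_e\otimes I_n+\bigoplus_sB(s)$. Then*
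$$0\le\eta-\lambda_{\max}(\bar{\mathcal H})\le n^2/(R-n).$$

*Proof.* For a fast pair, $T_e=-R(I-\phi_e\phi_e^\top)$ with $\phi_e=(\sqrt{1-a},\sqrt a)^\top$. Consider the subspace in which every fast coordinate is in the state $\phi_e$. It is invariant under every $T_e$, and the compression of $\mathcal H$ to it is $\bar{\mathcal H}$. The off-diagonal block has norm at most $n$, and the complementary block is at most $(n-R)I$.

Also $\lambda_{\max}(\bar{\mathcal H})\ge0$, as one sees by testing with a null vector of $\sum T_e$ placed at a single vertex. Now apply Lemma I.1. ∎

## III. Complexity of Mean Stability

### A. Main Results

**Theorem III.1.** *Deciding whether $\Sigma$ is mean stable is PSPACE-complete.*

The reduction uses exponentially separated rates and a curing rate exponentially close to $\eta$. The next theorem describes what remains when both are excluded. The class StoqMA satisfies $\mathrm{NP}\subseteq\mathrm{MA}\subseteq\mathrm{StoqMA}\subseteq\mathrm{AM}$ [9].

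**Theorem III.2.** *Let $\beta=1$, and let the input also contain an integer $N$ in unary. Suppose it is promised that all rates are at most $N$ and that $|\eta-\delta|\ge1/N$. Then deciding whether $\Sigma$ fails to be mean stable is StoqMA-complete.*

**Remark III.3.** Unless NP = PSPACE, Theorem III.1 also excludes complete systems of short, efficiently checkable certificates, both for stability and for instability. In particular, no class of Lyapunov functions with polynomial-size descriptions and polynomial-time verification can certify every mean stable instance.

### B. Simulation of Ising Matrices

Throughout, $\tau$ is a power of $1/4$ such that $m\tau$ is below a sufficiently small absolute constant. We first construct a weighted graph whose largest eigenvalue follows a prescribed quadratic.

**Lemma III.4.** *Given a normalized quadratic $Q$ and $\tau$, one can compute in polynomial time a rational $\lambda_0=3+O(m\tau)$ and a graph on $2m+4$ vertices with the following properties. It has $m$ disjoint edges with variable weights $s\in\{0,1\}^m$, and its other weights are fixed rationals in $[0,1]$. The largest eigenvalue of its adjacency matrix $B(s)$ satisfies*
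$$\lambda(s)=\lambda_0+\frac{\tau}{24}|s|+\tau^2Q(s)+O(m^3\tau^3). \tag{2}$$
*On four fixed vertices, the nonnegative unit eigenvector $y(s)$ has a common value $z(s)/2$, where $z(s)^2\ge1-m\tau$.*

*Proof.* Let $J_{ij}$ be the coefficient of $s_is_j$ in $Q$. Put
$$W_{ii}=0,\qquad W_{ij}=\frac{13}{12}+288J_{ij}\in\Bigl[\frac1{12},\frac{25}{12}\Bigr]\quad(i\ne j).$$
Put $b_i=1+\tau\alpha_i$, where the numbers $\alpha_i=O(m)$ are chosen below.

The graph consists of a core $K_4$ with unit weights and vertices $u_i,v_i$ for $1\le i\le m$. The remaining nonzero weights are:

- $\sqrt\tau\,b_i/2$ between $u_i$ and each core vertex;
- $\tau W_{ij}$ between $u_i$ and $u_j$;
- $s_i$ between $u_i$ and $v_i$.

The core gives $\lambda=\lambda(s)\ge3$. The graph is connected apart from isolated vertices, so by symmetry its Perron vector is constant on the core, say $z/2$. The eigenvalue equations read
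$$y_{v_i}=s_iy_{u_i}/\lambda,\qquad (D-\tau W)y_u=\sqrt\tau\,zb,\qquad(\lambda-3)z=\sqrt\tau\,b^\top y_u,$$
where $D=\operatorname{diag}(\lambda-s_i/\lambda)\succeq\frac83I$.

For small $m\tau$ we have $D-\tau W\succeq2I$ and $\|b\|^2\le2m$. Hence $\|y_u\|^2\le m\tau/2$ and $\|y_v\|^2\le\|y_u\|^2/9$, which gives $z^2\ge1-m\tau$. Moreover,
$$\lambda-3=\tau\,b^\top(D-\tau W)^{-1}b\le m\tau. \tag{3}$$

Expanding $D_{ii}^{-1}=\lambda/(\lambda^2-s_i)$ about $\lambda=3$ gives
$$D_{ii}^{-1}=g_i-(\lambda-3)h_i+O(m^2\tau^2),\qquad g_i=\frac{8+s_i}{24},\quad h_i=\frac{32+13s_i}{288}.$$
Write $G=\sum_i g_i$ and $H=\sum_i h_i$. Since $\|\tau W\|\le3m\tau$, the Neumann series in (3) yields
$$\lambda-3=\tau G-(\lambda-3)\tau H+\tau^2(g^\top Wg+2\alpha^\top g)+O(m^3\tau^3).$$
In particular $\lambda-3=\tau G+O(m^2\tau^2)$. Substituting this back, we obtain
$$\lambda=3+\tau G+\tau^2\bigl(g^\top Wg-GH+2\alpha^\top g\bigr)+O(m^3\tau^3).$$

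Reduce $g^\top Wg-GH$ to multilinear form using $s_i^2=s_i$. The coefficient of $s_is_j$ is $(W_{ij}-13/12)/288=J_{ij}$, and the linear coefficients are $O(m)$. The term $2\alpha^\top g$ adds $\alpha_i/12$ to the coefficient of $s_i$. We can therefore choose $\alpha_i=O(m)$ so that the bracket equals $Q(s)$ plus a constant of size $O(m^2)$. Since $G=m/3+|s|/24$, this proves (2). ∎

The negative term $-GH$ is what permits interactions of either sign.

**Proposition III.5.** *Given a normalized Ising matrix $\mathcal K$ and $\tau$, one can compute in polynomial time a rational $\lambda_0=3+O(m\tau)$ and a network on $n=2m+4$ vertices, with rates at most $n+\tau^{-3}$, such that*
$$\eta=\lambda_0+\tau^2\lambda_{\max}(\mathcal K)+O(m^3\tau^3).$$

*Proof.* Apply Lemma III.4 to the diagonal part $Q$ of $\mathcal K$. Give the edge $u_iv_i$ the rates
$$q_i=\tau/24,\qquad p_i=24\tau^3\gamma_i^2,\qquad\text{so that }\sqrt{p_iq_i}=\tau^2\gamma_i .$$
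Make every other pair $R$-fast with its prescribed weight, where $R=n+\tau^{-3}$. By Lemma II.2, $\eta=\lambda_{\max}(\bar{\mathcal H})+O(m^2\tau^3)$.

Consider the matrix $M=\sum_iT_i+\operatorname{diag}(\lambda(s))$, indexed by $\{0,1\}^m$. The rates $q_i$ cancel the term $\tau|s|/24$ in (2), so
$$\|M-\lambda_0I-\tau^2\mathcal K\|=O(m^3\tau^3).$$
It remains to compare $\bar{\mathcal H}$ with $M$.

Given a vector $\psi=(\psi_s)$ with blocks $\psi_s\in\mathbb R^n$, put $f_s=\|\psi_s\|$. The off-diagonal entries of $M$ are nonnegative, so Cauchy–Schwarz gives $\psi^\top\bar{\mathcal H}\psi\le f^\top Mf$. Thus $\lambda_{\max}(\bar{\mathcal H})\le\lambda_{\max}(M)$.

Conversely, let $f\ge0$ be a unit top eigenvector of $M$, and take $\psi_s=f_sy(s)$. We have $y(s)^\top y(s')\ge z(s)z(s')\ge1-m\tau$, and the off-diagonal part of $M$ has norm at most $m\tau^2$. Hence $\psi^\top\bar{\mathcal H}\psi\ge\lambda_{\max}(M)-m^2\tau^3$. ∎

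### C. Proofs

We use the following theorem of Hearn and Demaine [15]. Take a cubic graph with edge weights in $\{1,2\}$, and call an orientation *legal* if every vertex has incoming weight at least two. It is PSPACE-complete to decide whether two given legal orientations are connected by single edge reversals through legal orientations.

**Proposition III.6.** *From such an instance one can compute in polynomial time a normalized Ising matrix $\mathcal K$ and a rational $\mu>0$ with the following property. If the two orientations are connected, then $\lambda_{\max}(\mathcal K)\le\mu/2$. Otherwise $\lambda_{\max}(\mathcal K)\ge\mu$.*

*Proof.* Encode orientations by $y\in\{0,1\}^w$, and let $y^0\ne y^1$ be the given ones. Say that flipping bit $i$ is *allowed* if both endpoints of edge $i$ satisfy the weight condition before and after the flip. This depends only on the at most four edges adjacent to $i$.

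*Step 1: a system of binary constraints.* For $1\le i\le w$, partition $\{0,1\}^w$ into subcubes according to the bits adjacent to $i$, and call this partition $\mathcal P_i$. Let $\mathcal P_0$ be a partition into $O(w)$ subcubes that has $\{y^0\}$ and $\{y^1\}$ as cells. To obtain it, read the bits in order and stop once the prefix differs from those of both $y^0$ and $y^1$.

A *pointer* is a pair $(i,C)$ with $C\in\mathcal P_i$. It is *active* if $i\ge1$ and flipping bit $i$ is allowed on $C$. Introduce $k=2w+1$ variables: a pointer $h=(i,C)$, bits $y_j$, and symbols $y'_j\in\{0,1,*\}$. Impose the constraints
$$y\in C,\qquad y'_j\in\{y_j,*\},\qquad y'_j=*\ \Rightarrow\ h\text{ is active and }i=j.$$
These are conjunctions of constraints on two variables.

Let $\mathcal S$ be the set of solutions. Let $\Gamma$ be the graph on $\mathcal S$ that joins solutions differing in exactly one variable.

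A solution without a star can change its pointer in exactly $w$ ways. It can also create a star if its pointer is active, and it has no other moves. A solution with a star at $j$ has exactly two moves: flip $y_j$, or replace the star by $y_j$. Therefore
$$\deg_\Gamma=w+1_{\{h\text{ active}\}}-(w-1)\sum_j1_{\{y'_j=*\}}. \tag{4}$$
Let $a$ and $b$ be the unique solutions with pointers $(0,\{y^0\})$ and $(0,\{y^1\})$. The description of the moves shows that $a$ and $b$ are connected in $\Gamma$ exactly when $y^0$ and $y^1$ are connected.

*Step 2: a Laplacian.* Use one bit for each choice of a variable and a value, and let $m$ be the number of bits. Two bits *conflict* if they belong to the same variable or together violate a constraint. The quadratic
$$P(s)=(|s|-k)(|s|-k+1)+\sum_{\{i,j\}\text{ conflicting}}s_is_j$$
takes nonnegative integer values. Its zeros are $\mathcal S$ and the set $\mathcal S'$ of conflict-free vectors with $|s|=k-1$.

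Put $\varepsilon=2^{-m-1}$. By (4), and because $a$ and $b$ are determined by their pointers, there is an affine function $\ell(s)$ that equals $-k-\deg_\Gamma+\varepsilon(1_a-2\cdot1_b)$ on $\mathcal S$. Define
$$V(s)=(|s|-k+1)\ell(s)-(k-|s|),\qquad M_0=\operatorname{diag}(V)+\sum_iX_i .$$
The compression of $M_0$ to $\mathcal S\cup\mathcal S'$ is
$$M=\begin{bmatrix}\operatorname{diag}(\ell)&Z\\Z^\top&-I\end{bmatrix},$$
where $Z$ is the inclusion matrix between $\mathcal S$ and $\mathcal S'$. The matrix $ZZ^\top$ is $kI$ plus the adjacency matrix of $\Gamma$. If $L$ is the Laplacian of $\Gamma$, the quadratic form of $M$ at $(f,g)$ is therefore
$$-f^\top Lf+\varepsilon(f_a^2-2f_b^2)-\|g-Z^\top f\|^2. \tag{5}$$

If $a$ and $b$ are connected, Cauchy–Schwarz along a path gives
$$f_a^2-2f_b^2\le2(f_a-f_b)^2\le2^{m+1}f^\top Lf,$$
so $\lambda_{\max}(M)\le0$.

Otherwise, let $f$ be the indicator of the component of $a$, and let $g=Z^\top f$. Then (5) equals $\varepsilon$. Since $\|Z\|\le m$, we obtain
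$$\lambda_{\max}(M)\ge\mu:=\frac{\varepsilon}{2^m(1+m^2)}.$$

*Step 3: a penalty.* Compute an integer $\nu\ge\|M_0\|$ by summing the absolute values of the coefficients and rounding up. Put
$$\mathcal K=M_0-(\nu+2\nu^2/\mu)\operatorname{diag}(P).$$
Lemma I.1 gives $\lambda_{\max}(M)\le\lambda_{\max}(\mathcal K)\le\lambda_{\max}(M)_++\mu/2$. Finally, rescale $\mathcal K$ and $\mu$ by the same factor to normalize $\mathcal K$. ∎

*Proof of Theorem III.1.* Apply Proposition III.5 to the matrix of Proposition III.6. Choose $\tau$ so that the error is less than $\tau^2\mu/4$; such a $\tau$ has polynomial bit length. Put $\delta=\lambda_0+3\tau^2\mu/4$. By Proposition II.1, $\Sigma$ is mean stable exactly when the two orientations are connected. This proves hardness.

For membership, note that $\delta I-\mathcal A_\beta$ has nonpositive off-diagonal entries. Hence $\eta<\delta$ if and only if all its leading principal minors are positive [16, Ch. 6]. After clearing denominators, it is an integer matrix of exponential size whose entries are computable in polynomial time from their indices. Integer determinants are computable in space $O(\log^2)$ of the input length [17]. Recomputing entries on demand, we can therefore test all the minors in polynomial space. ∎

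*Proof of Theorem III.2.* By [8, Corollary 2], it is StoqMA-hard to distinguish $\lambda_{\max}(\mathcal K)\ge a+\mu$ from $\lambda_{\max}(\mathcal K)\le a-\mu$, where $\mathcal K$ is an Ising matrix with polynomially bounded coefficients and $\mu$ is inverse polynomial. Their Hamiltonian becomes $-\mathcal K$ after substituting $1-2s_i$ for the Pauli matrix $Z_i$ and fixing the signs of the transverse fields by diagonal conjugation.

Normalize $\mathcal K$, rescaling $a$ and $\mu$ with it. Apply Proposition III.5 with an inverse polynomial $\tau$ that makes the error at most $\tau^2\mu/2$, and set $\delta=\lambda_0+\tau^2a$. All rates are polynomially bounded, and $|\eta-\delta|\ge\tau^2\mu/2$. This proves hardness.

For membership we use [9, Theorem 3]. It places the ground energy problem with inverse polynomial gap in StoqMA for sums of polynomially bounded terms that each act on boundedly many qubits and have nonpositive off-diagonal entries. Take a qubit $\omega_e$ for each pair and a qubit $\nu_i$ for each vertex, and put
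$$H=-\sum_eT_e-\sum_{e=\{i,j\}}\omega_e\bigl(|10\rangle\langle01|+|01\rangle\langle10|\bigr)_{ij}+n^2\Bigl(\sum_i\nu_i-1\Bigr)^2 .$$
After the square is expanded, every term has the required form and acts on at most three qubits.

The number $\sum_i\nu_i$ is conserved. Where it equals one, $H$ is $-\mathcal H$, whose smallest eigenvalue is $-\eta\le0$. Elsewhere $H\succeq(n^2-\binom n2)I\succ0$. The ground energy is thus $-\eta$. Rounding the square roots in (1) to inverse polynomial accuracy preserves the gap. ∎

## IV. Example: Networks with Identical Edges

We next consider a family with no tuned weights. Its mean threshold is conditionally hard to compute even roughly.

For a simple $d$-regular graph $G$ on $n$ vertices, let $e(S)$ be the number of edges inside $S$, and put
$$\varphi_G(\kappa)=\min_{0<|S|\le\kappa n}\Bigl(1-\frac{2e(S)}{d|S|}\Bigr).$$
We use the Small-Set Expansion Hypothesis [18] in the following form, with expansion measured as in [19]. *For every $\varepsilon>0$ there is $\kappa>0$ such that distinguishing $\varphi_G(\kappa)\le\varepsilon$ from $\varphi_G(\kappa)\ge1-\varepsilon$ is NP-hard.*

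**Theorem IV.1.** *Under this hypothesis, approximating $\eta$ within any constant factor is NP-hard. This holds even if $\beta=1$, all pairs with $p_e>0$ have the same rates, and all nonzero rates lie in $[n^{-6},1]$.*

*Proof.* Let $k=\lfloor\kappa n\rfloor$, which we may assume is at least two. Give the edges of $G$ the rates $(p_e,q_e)=(n^{-6},1/k)$, and give all other pairs the rates $(0,1)$.

Replacing every $p_e$ by zero changes (1) by at most $1/n$ in norm and makes it block diagonal. Thus $|\eta-\Psi|\le1/n$, where
$$\Psi=\max_\omega\Bigl(\lambda_{\max}(A_\omega)-\sum_eq_e\omega_e\Bigr)=\max_{\|y\|=1,\ y\ge0}\ \sum_{ij\in G}(2y_iy_j-1/k)_+ .$$
Pairs outside $G$ contribute nothing because $2y_iy_j\le1$.

If $\varphi_G(\kappa)\le\varepsilon$, the normalized indicator of a minimizing set $S$ gives
$$\Psi\ge e(S)/|S|\ge(1-\varepsilon)d/2 .$$

Now suppose $\varphi_G(\kappa)\ge1-\varepsilon$. Fix $y$, and put $\theta=\varepsilon^{1/3}$ and $U=\{i:y_i^2\ge\theta/k\}$, so that $|U|\le k/\theta$. An edge $ij$ with $j\notin U$ contributes at most $ky_i^2y_j^2\le\theta y_i^2$. These edges contribute at most $\theta d$ in total.

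Every set of at most $k$ vertices induces average degree at most $\varepsilon d$. By averaging over $k$-subsets, every subset of $U$ induces average degree at most $d'=2\varepsilon d/\theta$. Repeatedly removing a vertex of minimum degree therefore orients $G[U]$ with out-degrees at most $d'$.

As in [20], bound each arc $i\to j$ by $2y_iy_j\le cy_i^2+y_j^2/c$ with $c=\sqrt{d/d'}$. The edges inside $U$ then contribute at most $2\sqrt{dd'}$. Hence $\Psi\le4\varepsilon^{1/3}d$.

Taking $\varepsilon$ small and $n$ large makes the ratio between the two cases exceed any given constant. ∎

## V. Complexity of Almost Sure Stability

### A. Main Result

**Theorem V.1.** *Deciding whether $\Sigma$ is almost surely stable is PSPACE-hard, even under the promise $\Lambda\ne\delta$.*

The mechanism differs from that of Section III. A slowly switching edge averages growth rates, while a rarely present edge between two networks takes the maximum of their growth rates. We nest these two operations on separated time scales.

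### B. Operations on Networks

Let $n$ be the number of vertices of the final network. A *module* is a network on some of these vertices, with a root $o$, in which some edges are frozen at states $s$.

For a time interval $I$, let $\Phi_I$ be the transition matrix of $\dot y=A(t)y$ over $I$, and put
$$U(I)=\log\|\Phi_I\|,\qquad L(I)=\log(\Phi_I)_{oo}.$$
Then $0\le L(I)\le U(I)\le n|I|$. Under concatenation of intervals, $U$ is subadditive and $L$ is superadditive. Both are increasing in the entries of $A$.

A module has *value* $V(s)\in[0,n]$ with *tolerance* $(\varepsilon,K)$, where $K\ge1$, if
$$(V(s)-\varepsilon)T-K\le E\,L([0,T])\le E\,U([0,T])\le(V(s)+\varepsilon)T+K$$
for all $s$, all $T\ge0$, and all initial states of the other edges. If no edge is frozen, this implies $|\Lambda-V|\le\varepsilon$.

**Lemma V.2.** *Let $\zeta,\rho\in(0,1)$ be rational.*

*(a) Let $B(s)$ be a weighted adjacency matrix with frozen entries $s$ and other weights in $[0,1]$. Suppose that for each $s$ it has a unit top eigenvector with $y_o^2\ge1/5$. Make all unfrozen pairs $R$-fast, for a suitable $R=2^{O(n)}\zeta^{-6}$. The resulting module has value $\lambda_{\max}(B(s))$ and tolerance $(\zeta,O(n^2/\zeta))$.*

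*(b) In a module with value $V$ and tolerance $(\varepsilon,K)$, let one frozen edge $e$ switch with rates $(r\rho,r(1-\rho))$, where $r=\zeta/K$. The new value is $(1-\rho)V|_{s_e=0}+\rho V|_{s_e=1}$, with tolerance $(\varepsilon+\zeta,K+nK/\zeta)$.*

*(c) Take two disjoint modules with values $V_1,V_2$ and tolerance $(\varepsilon,K)$. Put $K_1=3n^2K/\zeta^2$ and $r=\zeta/(K_1+n)$. Join their roots by an edge with rates $(r,1)$, leave all other pairs between them absent, and keep the first root. The new value is $\max(V_1,V_2)$, with tolerance $(\varepsilon+4\zeta,O(n^3K/\zeta^3))$.*

*Proof.* (a) Write $B=B(s)$, $\lambda=\lambda_{\max}(B)$ and $Y(t)=\int_0^t(A(u)-B)\,du$. For every initial state, the product of the values of an entry of $A-B$ at times $u,u'$ has expectation at most $e^{-R|u-u'|}$. Hence $E\|Y(t)\|\le n\sqrt{2/R}$ for $t\le1$. Variation of constants and integration by parts give
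$$\Phi(1)-e^B=Y(1)\Phi(1)+\int_0^1e^{(1-t)B}\bigl(BY(t)-Y(t)A(t)\bigr)\Phi(t)\,dt .$$
Consequently $E\|\Phi(1)-e^B\|\le(2n+1)ne^n\sqrt{2/R}$.

Let $T_0=\lceil(n+3)/\zeta\rceil$ and take $R=2^{O(n)}T_0^6$. By Markov's inequality, with probability at least $1-1/T_0$, each of the first $T_0$ unit-time transition matrices is within $1/(20T_0)$ of $e^B$. On this event,
$$\bigl\|e^{-\lambda T_0}\Phi(T_0)-e^{(B-\lambda I)T_0}\bigr\|\le e^{1/20}-1<1/10 .$$
The matrix $e^{(B-\lambda I)T_0}$ has norm one, and its $(o,o)$ entry is at least $1/5$. So on this event both $L([0,T_0])$ and $U([0,T_0])$ are within $3$ of $\lambda T_0$.

Their expectations are therefore within $n+3\le\zeta T_0$ of $\lambda T_0$. Chaining intervals of length $T_0$ gives the tolerance $(\zeta,nT_0)$.

(b) Condition on the trajectory of $e$, which is independent of the other edges. Apply the hypothesis on each interval on which $e$ is constant. The expected number of these intervals is at most $1+rT$. The expectation of $\int_0^TV(s(t))\,dt$ differs from $T$ times the new value by at most $n/r$. The total error is at most $\varepsilon T+K(1+rT)+n/r$, as claimed.

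(c) Let $V^*=\max(V_1,V_2)$. Write $U_j,L_j$ for the quantities of the $j$th module alone, and call the new edge the *link*.

For the upper bound, first cut $[0,T]$ into blocks of length $h=K/\zeta$. Given the past, the value of $U_j$ on a full block has mean at most $(V_j+\varepsilon+\zeta)h$, and it lies in $[0,nh]$. Hence
$$U_j([0,T])\le(V_j+\varepsilon+\zeta)T+nh+|M_j|,$$
where $M_j$ is a sum of martingale differences with $E|M_j|\le n\sqrt{hT}\le\zeta T+n^2h/\zeta$. It follows that
$$E\max_jU_j([0,T])\le(V^*+\varepsilon+3\zeta)T+K_1. \tag{6}$$

Now condition on the trajectory of the link. Use (6) on the intervals where it is absent, and $U(I)\le n|I|$ where it is present. The expected number of absent intervals and the expected total time present are each at most $1+rT$. Thus
$$E\,U([0,T])\le(V^*+\varepsilon+3\zeta)T+(K_1+n)(1+rT),$$
which is the required upper bound.

If $V_1\ge V_2$, the lower bound follows from $L\ge L_1$. Otherwise, cut $[0,T]$ into blocks of length two. Call a block *good* if the link is present throughout its second half. Given the past, a block is good with probability at least
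$$\frac r{1+r}\,(1-e^{-1-r})\,e^{-1}\ge\frac r{12}.$$
Over a good block, both transition entries between the two roots are at least $\sinh1>1$.

Let $I$ be the interval between the first and last good blocks, and let it be empty if there are fewer than two. Crossing the link in those two blocks shows that $L([0,T])\ge L_2(I)$. The initial and final runs of bad blocks each have expected length at most $12/r$, so $E(T-|I|)=O(1/r)$. Since $I$ depends only on the link,
$$E\,L([0,T])\ge(V_2-\varepsilon)T-K-O(n/r).\qquad∎$$

### C. Proof of Theorem V.1

We reduce from the following problem. Given a Boolean circuit $F:\{0,1\}^w\to\{0,1\}^w$ and $a,b\in\{0,1\}^w$, decide whether $F^{2^w}(a)=b$. It is PSPACE-hard, as one sees by taking $F$ to be the next-configuration map of a polynomial-space machine with a unique absorbing accepting configuration.

*Step 1: encoding.* Put $(a_0,b_0)=(a,b)$. For $j=1,\dots,w$, introduce a midpoint $\xi_j\in\{0,1\}^w$ and a bit $c_j$, and define
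$$(a_j,b_j)=\begin{cases}(a_{j-1},\xi_j),&c_j=0,\\(\xi_j,b_{j-1}),&c_j=1.\end{cases}$$
Introduce also one bit for each gate of an AND/NOT circuit that takes the $\xi_j,c_j$ as inputs and tests $F(a_w)=b_w$.

Let $k$ be the total number of bits. Represent each by a pair of coordinates of $s\in\{0,1\}^m$, where $m=2k$. A pair is *valid* if it is $10$ or $01$, and its first coordinate is the represented bit.

There is a quadratic $P$, with nonnegative integer values and polynomially bounded coefficients, that vanishes exactly when all pairs are valid, all gate bits are correct, and the output is one. To build it, sum the following penalties:

- $(u+v-1)^2$ for each pair $(u,v)$, and for each NOT gate with input $u$ and output $v$;
- $uv-2(u+v)z+3z$ for each AND gate $z=uv$;
- $1-z$ for the output bit $z$.

Note that $P(s)=0$ implies $|s|=k$.

*Step 2: a nested expectation.* Give the coordinates of $s$ independent Bernoulli$(\rho)$ distributions. Each valid state of a pair has probability $\pi=\rho(1-\rho)$. Put $v_j=\pi^{k-j(w+1)}$.

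For a function $f(s)$, define the number $\mathcal F(f)$ as follows. First average over the coordinates of the gate bits. Then, for $j=w,\dots,1$:

1. average over the coordinates of $c_j$;
2. apply $u\mapsto(u-\pi v_j)_+$;
3. average over the coordinates of $\xi_j$.

Each operation is a contraction in $L^1$, so $|\mathcal F(f)-\mathcal F(f')|\le E|f-f'|$. We claim that
$$\mathcal F(1_{\{P=0\}})=\pi^k\,1_{\{F^{2^w}(a)=b\}}. \tag{7}$$

We show by downward induction that, just before round $j$, the current function equals $v_j$ if all remaining pairs are valid and $F^{2^{w-j}}(a_j)=b_j$, and equals zero otherwise. For $j=w$ this holds because the correct gate values are unique.

When the remaining pairs are valid, operation 1 gives $\pi v_j$ times the number of true statements among
$$F^{2^{w-j}}(a_{j-1})=\xi_j,\qquad F^{2^{w-j}}(\xi_j)=b_{j-1}.$$
Operation 2 leaves $\pi v_j$ if both are true, and zero otherwise. At most one midpoint makes both true, and one does exactly when $F^{2^{w-j+1}}(a_{j-1})=b_{j-1}$. Operation 3 therefore gives $\pi^{w+1}v_j=v_{j-1}$ in that case, and zero otherwise. This completes the induction and proves (7).

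*Step 3: a spectral approximation.* Choose an inverse polynomial $\theta\in(0,1)$ such that $Q=\theta(1-P)$ is normalized, and apply Lemma III.4. Put
$$\kappa=\lambda_0+\frac{\tau k}{24},\qquad f(s)=\frac{(\lambda(s)-\kappa)_+}{\theta\tau^2},\qquad\rho=\tau^2 .$$
For small $\tau$, equation (2) gives
$$f(s)=\begin{cases}0,&|s|<k,\\ 1_{\{P(s)=0\}}+O(m^3\tau/\theta),&|s|=k,\\ O(m/(\theta\tau)),&|s|>k.\end{cases}$$
Each state has probability at most $\rho^{|s|}$. Hence
$$E|f-1_{\{P=0\}}|=O(2^mm^3\tau/\theta)\,\rho^k.$$
Choose $\tau=2^{-O(m)}\theta$ small enough that $\pi^k\ge\rho^k/2$ and this error is at most $\pi^k/4$. By (7),
$$\mathcal F(f)\ge\tfrac34\pi^k\ \text{ if }F^{2^w}(a)=b,\qquad \mathcal F(f)\le\tfrac14\pi^k\ \text{ otherwise}. \tag{8}$$

*Step 4: the network.* Put $\zeta=\theta\tau^2\pi^k/(100m)$. Lemma V.2(a), with a core vertex as root, turns the graph of Lemma III.4 into a module with value $\lambda(s)$. Applied to $K_5$ with uniform weights $c/4$, it also gives a module with any constant rational value $c\in[0,4]$.

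Join the first module to a constant module of value $\kappa$. The resulting value is $\kappa+\theta\tau^2f(s)$.

Now carry out the operations that define $\mathcal F$. Averaging over a coordinate is Lemma V.2(b). If the current value is $\kappa'+\theta\tau^2g$, then joining a constant module of value $\kappa''=\kappa'+\theta\tau^2\pi v_j$ gives the value
$$\kappa''+\theta\tau^2(g-\pi v_j)_+,$$
which implements operation 2. All the constants used are $3+O(m\tau)$, and so lie in $[0,4]$.

After $m$ averagings and $w+1$ joins, no edge is frozen. The network has $n=2m+4+5(w+1)$ vertices. Its value is $\kappa_*+\theta\tau^2\mathcal F(f)$, where $\kappa_*$ is the last constant used. Give the pairs that were left absent the rates $(0,1)$. This does not change $\Lambda$, which is independent of the initial state.

The first component of the tolerance is at most $10m\zeta$, so
$$\bigl|\Lambda-\kappa_*-\theta\tau^2\mathcal F(f)\bigr|\le\theta\tau^2\pi^k/10. \tag{9}$$
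Each operation multiplies the second component by at most $O(n^3/\zeta^3)$, and we may round it up to an integer. Since $\log(1/\zeta)$ is polynomial, all rates have polynomial bit length and can be computed in polynomial time.

Set $\delta=\kappa_*+\theta\tau^2\pi^k/2$. By (8) and (9), $\Lambda>\delta$ if $F^{2^w}(a)=b$, and $\Lambda<\delta$ otherwise. Proposition II.1 and the closure of PSPACE under complement finish the proof. ∎

## VI. Conclusion

For the switched $N$-intertwined model with independent Markovian edges and rates in binary, mean stability is PSPACE-complete and almost sure stability is PSPACE-hard. Unless P = PSPACE, every polynomial-time sufficient condition, including any of the kind proposed in [1], must therefore miss some stable networks. For mean stability, hardness persists with polynomially bounded rates and an inverse polynomial margin. Under the Small-Set Expansion Hypothesis it persists with a constant-factor margin.

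We have not obtained an upper bound for almost sure stability, and do not know whether it is decidable. We also leave open whether PSPACE-hardness holds when all nonzero rates are within a polynomial factor of one another.
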